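# Hubs and the Power of the Edge-Rank Test for Random Effects in High-Dimensional Studies

Claude

*Autonomous unpublished manuscript*

**Abstract.** Chu and Bai (2025) test for random effects by summing distance ranks of the response over the within-cluster edges of a similarity graph on the covariates. We ask how the power of this test depends on covariates that have no effect on the response. We consider random intercepts in a fixed number of equal clusters. The covariates are independent of the clusters and have at least polynomially many i.i.d. coordinates, most of them irrelevant, with all moments finite. We derive the limiting power, uniformly over the intercepts, and show that it changes form when the kurtosis $\kappa$ of a coordinate passes three. For the Euclidean $k$-nearest neighbor graph or $k$-minimum spanning tree with $k$ fixed, and $1<\kappa\le3$, the detection boundary for the variance component is $\tau^2\asymp N^{-1/2}$. For $\kappa>3$, the power tends to one half throughout $N^{-(\kappa-1)/(\kappa+1)}\ll\tau^2\ll N^{-2/(\kappa+1)}$, up to explicit logarithmic factors. A two-sided version of the test has power tending to one in that range. We also show that unequal cluster proportions can make the test inconsistent.

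## 1. Introduction

Whether clustered data call for a random effect is hard to decide when there are too many covariates to fit a model. Chu and Bai (2025), building on Friedman and Rafsky (1983), proposed a test that fits no model. It joins observations with similar covariates, and rejects when joined observations from the same cluster have unusually close responses. In high dimensions, however, the graph is mostly determined by coordinates that play no part in the response.

In this work, we ask what those coordinates do to the power. One might expect them to act like a random choice of pairs, so that only the number of edges matters. In the balanced model of Section 1.1, this is correct if and only if their kurtosis is at most three. Above three, there is a polynomially wide range of variance components in which the standardized statistic diverges with a sign that is asymptotically a fair coin. The test then has power one half, and rejecting in both tails raises the power to one.

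The cause is the hubs of the graph. A random intercept of size $\tau$ pushes all the within-cluster comparisons at a hub in one direction, and the direction depends on the hub. If the graph has $m$ edges and its squared degrees sum to $D$, the statistic gains variance of order $\tau^2D$, while its mean moves by order $\tau^2m$. Theorem 3.1 turns this into an explicit power function. The extra variance matters unless $D=o(m^{3/2})$. Proposition 3.2 shows that Gaussian covariates meet this condition only by a logarithmic factor.

Chu and Bai (2025) prove a null limit theorem, and a consistency theorem that assumes distinct marginal laws for the clusters and a bound on the within-cluster ranks. They study local power by simulation. Detection thresholds for graph-based two-sample tests were found in fixed dimension by Bhattacharya (2020) and Kanekar (2025), and Chen (2026) studies how local power changes with the dimension. Kanekar also finds a gain from two-sided rejection. In those problems the signal lies in the variables that build the graph, whereas here it does not. The condition $D=o(m^{3/2})$ appears in the null theory of Zhu and Chen (2024). The study of high-dimensional hubs through a Gaussian limit for the distances goes back to Newman et al. (1983) and Newman and Rinott (1985), and we use their idea. See also Radovanović et al. (2010) and, for the effect of hubs on two-sample tests, Bai and Chu (2023) and Zhu and Chen (2023).

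### 1.1. Notation and assumptions

There are $N$ observations in a fixed number $I\ge2$ of clusters, of sizes $n_1,\dots,n_I$. The design is *balanced* if every $n_s=N/I$. Observation $i$ has cluster label $c_i$, covariates $X_i\in\mathbb R^p$ and response
$$Y_i=\mu_i+u_{c_i}+\varepsilon_i,\qquad \mu_i=g(X_i).$$
The covariates, the errors, the random effect $u\in\mathbb R^I$ and the label vector are independent. The label vector is uniform among those with the given sizes, which for i.i.d. covariates amounts to numbering the observations at random. The errors are i.i.d. with an absolutely continuous density $f_\varepsilon$ such that $f_\varepsilon'\in L^1$. We write $P_u$ for probability given $u$, and put $v=I^{-1}\sum_s(u_s-\bar u)^2$.

The similarity graph $G$ is undirected. It has $m$ edges, degrees $d_i$ and largest adjacency eigenvalue $\lambda_G$, and $D=D(G)=\sum_id_i^2$. In the $k$-nearest neighbor graph ($k$-NN), two points are joined if either is among the $k$ nearest to the other. The $k$-MST is the union of $k$ successive minimum spanning forests, each avoiding the edges of the earlier ones. Ties are broken by a fixed ordering of the pairs.

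Our high-dimensional results assume the following for some $\delta_0>0$.

- **(H1)** The entries $X_{il}$ are i.i.d. from a fixed law with mean $0$, variance $1$, finite moments of all orders and kurtosis $\kappa=EX_{il}^4>1$. The dimension satisfies $p\ge N^{\delta_0}$.
- **(H2)** The function $g=g_N$ depends on at most $p^{1-\delta_0}$ coordinates, and $g(X_1)$ converges in distribution to a law $\nu$.
- **(H3)** $G$ is the Euclidean $k$-NN with $1\le k\le N^{1-\delta_0}$, or the Euclidean $k$-MST with $k$ fixed.

For Gaussian covariates, rotation invariance lets $g$ depend on any $p^{1-\delta_0}$ linear combinations. This includes linear models with dense coefficients.

## 2. The Edge-Rank Test

Let $R_i(j)=N^{-1}\#\{l\ne i,j:|Y_l-Y_i|<|Y_j-Y_i|\}$. The statistic of Chu and Bai (2025) is
$$\mathcal V_I=\sum_{\{i,j\}\in G}\{R_i(j)+R_j(i)\}\,1\{c_i=c_j\},\qquad Z_I=\frac{\mathcal V_I-\mathbf E(\mathcal V_I)}{\sqrt{\mathbf{var}(\mathcal V_I)}},$$
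where $\mathbf E$ and $\mathbf{var}$ refer to permutations of the labels. The test rejects when $Z_I\le z_\alpha=\Phi^{-1}(\alpha)$.

Let $e_1,e_2,e_3$ be independent with density $f=\nu*f_\varepsilon$ and distribution function $F$. The population rank and its symmetrization are
$$r(y,y')=|F(y')-F(2y-y')|,\qquad K(y,y')=r(y,y')+r(y',y).$$
Define
$$\psi(y)=-\int K(y,y')f'(y')\,dy',\qquad \omega^2=EK(e_1,e_2)^2,\qquad \chi^2=E\psi(e_1)^2,$$
$$J(t)=P(|e_3-e_1+t|<|e_2-e_1|)-\tfrac12 .$$
Thus $\frac12+J(t)$ is the mean rank of a within-cluster distance among distances to a cluster shifted by $t$.

**Lemma 2.1.** *For every $t$,*
$$J(t)+J(-t)=-P(|e_2-e_1|+|e_3-e_1|<|t|).\tag{1}$$
*Moreover, $J'(0)=-\int(2F-1)f^2$, $\iint K(y,y')f'(y)f'(y')\,dy\,dy'=-4\int f^3$, and $\chi>0$.*

The proof is in Appendix A.1. By (1), in a balanced design any nonconstant intercepts lower the population mean of the within-cluster ranks, whatever the shape of $f$. The complement of this mean rank is known as discriminability. Wang et al. (2020) computed it for Gaussian effects and errors.

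## 3. Theoretical Results

### 3.1. Asymptotic Power Function

We first treat $G$ and $\mu_1,\dots,\mu_N$ as deterministic. A *wedge* is an ordered triple $(i,j,j')$ in which $j$ and $j'$ are neighbors of $i$, possibly equal. There are $D$ wedges.

**Theorem 3.1.** *Suppose that the design is balanced and that*

- *(C1) $\lambda_G^2=o(m)$;*
- *(C2) the empirical law of $\mu_i$ over vertices converges weakly to $\nu$, and that of $(\mu_i,\mu_j)$ over oriented edges to $\nu^{\otimes2}$;*
- *(C3) either $D=o(m^{3/2})$, or else $\max_id_i^2=o(D)$ and the empirical law of $(\mu_i,\mu_j,\mu_{j'})$ over wedges converges weakly to $\nu^{\otimes3}$.*

*Then, for each $z\in\mathbb R$,*
$$\sup_{u\in\mathbb R^I}\left|P_u(Z_I\le z)-\Phi\!\left(\frac{z+a\,v\sqrt m}{\sqrt{1+b\,vD/m}}\right)\right|\to0,\tag{2}$$
*where*
$$a=\frac{4\int f^3}{\omega\sqrt{I-1}}>0,\qquad b=\frac{\chi^2}{(I-1)\omega^2}>0.$$

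The proof is in Appendix A.2. Taking $u=0$ shows that the test has asymptotic level $\alpha$. So does the two-sided test, which rejects when $|Z_I|>z_{1-\alpha/2}$.

### 3.2. Detection Boundary

Put
$$n=\frac Nk,\qquad \theta=\frac{\kappa-1}{\kappa+1},\qquad \Lambda=\Big(\frac n{\sqrt{\log n}}\Big)^{\theta}.$$
We write $\asymp_P$ when a ratio and its reciprocal are both bounded in probability.

**Proposition 3.2.** *Under (H1)–(H3), conditions (C1)–(C3) hold in probability, $m/(kN)\to1$ in probability, and $D\asymp_Pk^2N\Lambda$. For the $k$-MST with $\kappa\le2$, the last relation is asserted only up to a factor $N^{o_P(1)}$.*

The proof is in Appendix A.3. The order of $D/m^{3/2}$ is therefore governed by $\Lambda/\sqrt n$, which equals $(\log n)^{-1/4}$ at $\kappa=3$ and diverges for $\kappa>3$. This leads to our main result.

**Theorem 3.3.** *Assume (H1)–(H3) and a balanced design. Let $u=\tau u^\circ$, where $\tau=\tau_N>0$ and $u^\circ$ has a fixed law under which its coordinates are almost surely not all equal.*

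*(i) If $\kappa\le3$, then*
$$P(Z_I\le z_\alpha)=E\,\Phi\big(z_\alpha+a\,v\sqrt{kN}\big)+o(1).$$
*In particular, the power tends to one if and only if $\tau^2\sqrt{kN}\to\infty$.*

*(ii) If $\kappa>3$, put $\tau_-^2=1/(k\Lambda)$ and $\tau_+^2=\Lambda/N$. Then $\tau_-\ll\tau_+$, and*
$$P(Z_I\le z_\alpha)\to\begin{cases}\alpha,&\tau\ll\tau_-,\\ 1/2,&\tau_-\ll\tau\ll\tau_+,\\ 1,&\tau\gg\tau_+.\end{cases}$$
*The power of the two-sided test tends to $\alpha$ if $\tau\ll\tau_-$, and to one if $\tau\gg\tau_-$.*

The proof is in Appendix A.4. Note that $\tau_-\tau_+=(kN)^{-1/2}$. Hubs thus improve the boundary of the two-sided test by the same factor by which they worsen that of the one-sided test.

### 3.3. Consistency

For fixed alternatives we can allow unequal clusters.

**Theorem 3.4.** *Assume (C1) and (C2), and let $n_s/N\to\pi_s\in(0,1)$.*

*(i) If the $\pi_s$ are equal, or if $f$ is symmetric, then $P_u(Z_I\le z_\alpha)\to1$ for every fixed nonconstant $u$.*

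*(ii) If the $\pi_s$ are not all equal and $\int(2F-1)f^2\ne0$, then $P_u(Z_I\le z_\alpha)\to0$ on a nonempty open set of $u$. Hence the test is inconsistent against $u\sim\mathcal N(0,\tau^2\mathbf I)$ for every fixed $\tau>0$.*

The proof is in Appendix A.5. With $g=0$ and standard Gumbel errors, the integral in (ii) equals $-1/36$. So the test is consistent for all our error laws exactly when the limiting proportions are equal. Brunner et al. (2018) describe related effects of unequal group sizes on classical rank tests.

## 4. Examples

The table evaluates Theorem 3.3 for fixed $k$ and standardized coordinates. It gives orders of $\tau^2$, without logarithmic factors.

| Coordinates | $\kappa$ | Power leaves $\alpha$ | Power reaches one |
|---|---|---|---|
| Uniform | 9/5 | $N^{-1/2}$ | $N^{-1/2}$ |
| Gaussian | 3 | $N^{-1/2}$ | $N^{-1/2}$ |
| Laplace | 6 | $N^{-5/7}$ | $N^{-2/7}$ |
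| Exponential | 9 | $N^{-4/5}$ | $N^{-1/5}$ |

Independent genotypes with law Binomial$(2,q)$ have $\kappa=1/\{2q(1-q)\}$. The plateau at one half appears when the minor allele frequency is below $(3-\sqrt3)/6\approx0.21$.

In the Gaussian case $D/m^{3/2}$ vanishes only logarithmically, so (2) with the observed $D$ should be preferred to the simpler limit. Even the null limit needs new conditions there. Apart from rank weights, the third condition of Chu and Bai (2025, Theorem 3.1) asks for $\sum d_i^3=o(m\sqrt N)$, whereas $\sum d_i^3\ge D^2/(2m)=N^{2-o_P(1)}$.

## 5. Conclusion

In the model studied here, the kurtosis of irrelevant covariates determines the detection boundary of the edge-rank test. When it exceeds three, a large positive $Z_I$ is also evidence of a random effect.

Chu and Bai (2025) leave the choice of $k$ open. For the $k$-NN, every boundary in Theorem 3.3 improves with $k$ over the range allowed by (H3). None reaches the classical rate $\tau^2\asymp1/N$ of the Kruskal–Wallis test, which is valid in this model and ignores the covariates.

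Our results are asymptotic. They do not cover random slopes, correlated coordinates, covariates that depend on the cluster, or local power in unbalanced designs.

## Appendix A. Proofs

### A.1. Proof of Lemma 2.1

Put $x=e_2-e_1$ and $y=e_3-e_1$. Then $-2J(t)=E\,\mathrm{sgn}(t+y-x)\,\mathrm{sgn}(t+y+x)$. The pair $(x,y)$ is exchangeable. Averaging over the exchange gives, for $t>0$,
$$-2J(\pm t)=E\,1\{|x-y|<t\}\,\mathrm{sgn}\{t\pm(x+y)\}.$$
Adding the two equations and using $\max(|x-y|,|x+y|)=|x|+|y|$ proves (1).

Next, $\partial_{y'}r(y,y')=\mathrm{sgn}(y'-y)\{f(y')+f(2y-y')\}$. The product $f(2y-y')f(y')$ is symmetric about $y$, so
$$\psi_1(y):=\int\partial_{y'}r(y,y')f(y')\,dy'=\int\mathrm{sgn}(y'-y)f(y')^2\,dy'.$$
Since $J(t)=\frac12-Er(e_1,e_3+t)$, we get $J'(0)=-E\psi_1(e_1)=-\int(2F-1)f^2$. Two integrations by parts give
$$\iint Kf'f'=-2\int\psi_1f'=2\int\psi_1'f=-4\int f^3.$$
Hence $\int\psi f'\ne0$. As $f'=0$ almost everywhere on $\{f=0\}$, this forces $\chi>0$. ∎

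### A.2. Proof of Theorem 3.1

It suffices to treat an arbitrary sequence $u=u^{(N)}$, and we may pass to subsequences. Ranks are invariant under translation, so take $\bar u=0$. The inequalities $\max d_i\le\lambda_G^2$, $D\le N\lambda_G^2$ and $2m\le N\lambda_G$, together with (C1), give
$$\max_id_i+D/N+m^2/N^2=o(m),\qquad D=o(m^2).\tag{3}$$

**Step 1: independent labels.** Under $\tilde P$, let the labels be independent and uniform. Put $\zeta_N=N^{-1/2}(\#\{i:c_i=s\}-N/I)_{s<I}$, which converges in law to a nondegenerate normal vector $\zeta$. The balanced law $P$ is $\tilde P$ conditioned on $\zeta_N=0$, a device used by Chen and Friedman (2017).

Encode $c_i$ by a centered vector $\vartheta_i\in\mathbb R^{I-1}$ with identity covariance, so that
$$h_{ij}:=1\{c_i=c_j\}-1/I=\langle\vartheta_i,\vartheta_j\rangle/I.$$
We use two results of Mossel et al. (2010) on multilinear polynomials in the $\vartheta_i$ of bounded degree and bounded second moment. First, all their moments are bounded. Second, if the largest influence tends to zero, then replacing the $\vartheta_i$ by standard normal vectors changes the characteristic function by $o(1)$ at each point. The influence of $i$ is the sum of the squared coefficients of the monomials involving $\vartheta_i$.

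Say that $T$ has *degree $\ell$* if it is a sum of bounded terms, each depending on the errors and on at most $\ell$ labels. The following lemma is in the spirit of Filmus et al. (2018).

**Lemma A.1.** *(i) If $T$ has degree $\ell$, then $ET^2\le C_\ell\tilde ET^2$ for large $N$.*

*(ii) Let $T_N$ be multilinear in the $\vartheta_i$, of degree two, with $\tilde ET_N^2=O(1)$. Suppose that $(T_N,\zeta_N)\Rightarrow(T,\zeta)$ under $\tilde P$, with $T$ standard normal and independent of $\zeta$. Then $T_N\Rightarrow T$ under $P$.*

*Proof.* Given the counts, the probability that $\ell$ specified labels take specified values is a polynomial of degree $\ell$ in the counts. So if $T$ has degree $\ell$, then $\tilde E(T\mid\zeta_N)=Q(\zeta_N)$ with $\deg Q\le\ell$, and $ET=Q(0)$.

For large $N$, the coefficients of any polynomial $Q$ of degree at most $\ell$ are bounded by $C_\ell\tilde E|Q(\zeta_N)|$. Otherwise, compactness would give a nonzero polynomial vanishing almost surely at $\zeta$. Applying this to $T^2$ proves (i).

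For (ii), the polynomials representing $\tilde E(T_N^j\mid\zeta_N)$ have bounded degrees and coefficients. By uniform integrability, any limit $Q$ satisfies $EQ(\zeta)R(\zeta)=ET^j\,ER(\zeta)$ for all polynomials $R$. Hence $Q\equiv ET^j$, and the moments converge under $P$. ∎

**Step 2: the permutation variance.** Put $w_{ij}=R_i(j)+R_j(i)$ and $\pi=(N/I-1)/(N-1)$. Each sum $\sum_{j\ne i}1\{c_i=c_j\}$ is constant under permutation. It follows that the indicators of two adjacent pairs have correlation $-1/(N-2)$, and those of two disjoint pairs have correlation $2/\{(N-2)(N-3)\}$. By (3),
$$\mathbf{var}(\mathcal V_I)=\pi(1-\pi)\sum_Gw_{ij}^2+o(m)=O(m).\tag{4}$$

Suppose $v\to0$, and put $Y_i^0=\mu_i+\varepsilon_i$. By (C2), the empirical distribution function of the responses converges uniformly to $F$ in probability. As $K$ is Lipschitz, $w_{ij}=K(Y_i^0,Y_j^0)+o_P(1)$ uniformly. The average $m^{-1}\sum_GK(Y_i^0,Y_j^0)^2$ has mean $\omega^2+o(1)$ and variance $O(D/m^2)$. Thus
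$$\mathbf{var}(\mathcal V_I)=(I-1)I^{-2}m\omega^2\{1+o_P(1)\}.\tag{5}$$

**Step 3: replacing the ranks.** Let $\varphi_s=f_\varepsilon(\cdot-u_s)-I^{-1}\sum_tf_\varepsilon(\cdot-u_t)$. Then $\|\varphi_s\|_1\le C\sqrt v$, and $\|\varphi_s+u_sf_\varepsilon'\|_1=o(\sqrt v)$ as $v\to0$. For bounded $\phi$,
$$\tilde E\{h_{ij}\phi(Y_i,Y_j)\mid c_i,\varepsilon_i\}=I^{-1}\int\phi(Y_i,y')\varphi_{c_i}(y'-\mu_j)\,dy',\tag{6}$$
$$\tilde E\,h_{ij}\phi(Y_i,Y_j)=I^{-2}\sum_s\iint\phi(y,y')\varphi_s(y-\mu_i)\varphi_s(y'-\mu_j)\,dy\,dy'.\tag{7}$$

Let $r_l(y,y')=\tilde P(|Y_l-y|<|y'-y|)$, and let $K_N(y,y')=N^{-1}\sum_l\{r_l(y,y')+r_l(y',y)\}$. Then
$$\mathcal V_I-\mathbf E(\mathcal V_I)=S_0+S_1+O(m/N),$$
$$S_0=\sum_Gh_{ij}K_N(Y_i,Y_j),\qquad S_1=\frac1N\sum_{(i,j)}\sum_{l\ne i,j}t_{ijl}.$$
Here $(i,j)$ runs over oriented edges, and $t_{ijl}=h_{ij}[1\{|Y_l-Y_i|<|Y_j-Y_i|\}-r_l(Y_i,Y_j)]$.

Consider the terms $\tilde E\,t_{ijl}t_{i'j'l'}$.

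- If $l\ne l'$, the term vanishes unless $l\in\{i',j'\}$ and $l'\in\{i,j\}$. This leaves $O(m^2)$ terms.
- There are $O(ND)$ terms in which $l=l'$ and the edges meet.
- If $l=l'$ and the edges are disjoint, conditioning on observation $l$ and using (7) bounds the term by $C\min(v,1)^2$.

Hence, by (3),
$$\tilde ES_1^2=o(m)+O\{m^2\min(v,1)^2/N\}.\tag{8}$$

**Step 4: $v$ bounded away from zero.** Let $K_u$ be defined like $K$ from the law of $e_1+u_c$, with $c$ uniform. These kernels are uniformly Lipschitz, and $\|K_N-K_u\|_\infty\to0$ uniformly in $u$. So (C2) gives, uniformly in $u$,
$$\tilde ES_0/m=2I^{-3}\sum_{s,t}J(u_t-u_s)+o(1).$$
By (1), this is at most a negative constant. Also $S_0$ has variance $O(D)=o(m^2)$ under $\tilde P$. By (4), (8) and Lemma A.1(i), $Z_I\to-\infty$ in probability. Both terms in (2) tend to one.

**Step 5: $v\to0$.** Now $\|K_N-K\|_\infty\to0$. By (7), (C2) and Lemma 2.1,
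$$\tilde ES_0=-\frac{4mv}I\int f^3+o(mv).\tag{9}$$
Put $\psi(y,\mu)=-\int K(y,y'+\mu)f_\varepsilon'(y')\,dy'$, which is bounded and continuous and has $\nu$-average $\psi(y)$. Define
$$\gamma_i=\sum_{j\sim i}\psi(Y_i^0,\mu_j),\qquad \mathcal L=\frac1I\sum_iu_{c_i}\gamma_i,\qquad \mathcal Q=\sum_Gh_{ij}K(Y_i^0,Y_j^0),$$
$$\sigma_N^2=I^{-2}\{(I-1)m\omega^2+vD\chi^2\}.$$

Take the Hoeffding decomposition of $S_0$ in the independent pairs $(c_i,\varepsilon_i)$. By (6), its $i$th linear term is $u_{c_i}\gamma_i/I+o(d_i\sqrt v)$, uniformly in $i$. The summands of $\mathcal Q$ are degenerate, and differ uniformly by $o(1)$ from those of $S_0$. Orthogonality gives $\tilde E(S_0-\tilde ES_0-\mathcal L-\mathcal Q)^2=o(\sigma_N^2)$. With (8), (9) and Lemma A.1(i), we obtain under $P$
$$\mathcal V_I-\mathbf E(\mathcal V_I)=-\frac{4mv}I\int f^3+\mathcal L+\mathcal Q+o_P(\sigma_N+mv),\tag{10}$$
and $\mathcal L+\mathcal Q=O_P(\sigma_N)$. If $mv/\sigma_N\to\infty$, both terms in (2) again tend to one.

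It remains to treat $mv=O(\sigma_N)$. We claim that
$$v\max_id_i^2=o(\sigma_N^2),\qquad v\sum_i\gamma_i^2=vD\chi^2+o_P(\sigma_N^2).\tag{11}$$
If $D=o(m^{3/2})$, then $vD=o(mv\sqrt m)=o(\sigma_N^2)$, and (11) is immediate. Under the other alternative in (C3), $D^{-1}\sum\gamma_i^2$ has mean $\chi^2+o(1)$ and variance $O(\max d_i^2/D)=o(1)$. This proves the claim.

Condition on the errors, along a subsequence on which these convergences hold almost surely. Under $\tilde P$, the polynomial $T_N=(\mathcal L+\mathcal Q)/\sigma_N$ has variance tending to one. Its influences vanish by (3) and (11). Its squared covariance with a coordinate of $\zeta_N$ is $O\{vm^2/(N\sigma_N^2)\}=o(1)$, because $mv=O(\sigma_N)$ and $m/N=o(\sigma_N)$.

In any linear combination of $T_N$ and $\zeta_N$, we may therefore replace the $\vartheta_i$ by normal vectors. The quadratic part has trace zero and operator norm $O(\lambda_G/\sigma_N)=o(1)$. After diagonalization the combination is $\sum_j\{\beta_jZ_j+\lambda_j(Z_j^2-1)\}$, with independent standard normal $Z_j$. Its log characteristic function at $t$ is
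$$-\tfrac12t^2\sum_j(\beta_j^2+2\lambda_j^2)+O(\max_j|\lambda_j|).$$
So Lemma A.1(ii) applies, and $T_N\Rightarrow\mathcal N(0,1)$ under $P$. Now (5) and (10) give (2). ∎

### A.3. Proof of Proposition 3.2

Call a quantity *negligible* if it is $O(N^{-C})$ for every $C$. Put
$$\rho=\frac{\kappa-1}{\kappa+3},\qquad L=\sqrt{2\log n},\qquad \bar D=k^2N\Lambda=N^3n^{-2/(1+\rho)+o(1)},$$
so that $\theta=2\rho/(1+\rho)$. Let $\delta_N=N^{-c}$, with $c>0$ sufficiently small. Throughout, $\eta>0$ is a small constant.

**Step 1: Gaussian approximation.** Let $U_i\in\mathbb R^{p'}$ consist of the coordinates on which $g$ does not depend. Define
$$A_i=\frac{p'-|U_i|^2}{\sqrt{p'(\kappa+3)}},\qquad B_{ij}=\frac{2\langle U_i,U_j\rangle}{\sqrt{p'(\kappa+3)}},\qquad \xi_{ij}=A_j+B_{ij},\qquad W_{ij}=A_i+\xi_{ij}.$$
Outside an event of negligible probability,
$$\max_{i\ne j}\left|\frac{2p-|X_i-X_j|^2}{\sqrt{p'(\kappa+3)}}-W_{ij}\right|\le\delta_N.\tag{12}$$
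Indeed, each difference is a centered sum over at most $p^{1-\delta_0}$ coordinates, and each of its $L^q$ norms is $O(p^{-\delta_0/2})$.

Call one or two of the vectors $U_x$ *regular* if their entries are at most $p'^{1/8}$ in absolute value, and $\sum_lU_{xl}$, $|U_x|^2-p'$ and their inner product are at most $p'^{3/4}$ in absolute value. Regularity fails with negligible probability.

**Lemma A.2.** *Condition on at most two regular vectors, and take a bounded number of other indices, called free. Consider the variables $A_y$ and $B_{xy}$, with $y$ free and $x\neq y$ free or conditioned on. They can be coupled with independent normal variables of mean zero and variances $\rho$ and $1-\rho$ respectively, so that the sum of the absolute errors exceeds $\delta_N$ with negligible probability.*

*Suppose an event confines fixed, linearly independent linear combinations of these variables to intervals of length at least one. Its probability is $1+o(1)$ times the Gaussian probability, plus a negligible term, uniformly in the intervals and the regular vectors.*

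*Proof.* We use the coupling of Zaitsev (1987), as stated by Berthet and Mason (2006, (1.1)). In fixed dimension, a sum of independent centered vectors of norm at most $M$ can be coupled with a centered normal vector of the same covariance, so that their distance exceeds $t$ with probability at most $Ce^{-t/(CM)}$.

Our variables are centered sums over coordinates. Regularity puts their covariance matrix within $O(p'^{-1/4})$ of the stated diagonal matrix. Discard any summand in which a free entry exceeds $p'^{1/8}$ in absolute value, and recenter. A summand is discarded with negligible probability, and the first two moments change negligibly. Now apply the coupling with $M=O(p'^{-1/4})$ and $t=p'^{-1/8}$, and correct the covariance by a linear map.

For the last assertion, note that a fixed nondegenerate Gaussian log density is $O(\log N)$-Lipschitz on the ball of radius $\log N$, whose complement has negligible mass. Moving the endpoints of the intervals by $O(\delta_N)$ thus changes the probability by a factor $1+O(\delta_N\log N)$, plus a negligible term. ∎

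Let $\bar\Phi=1-\Phi$, and let $\bar\Phi_\varrho(t)$ be the probability that two standard normal variables with correlation $\varrho\in(0,1)$ both exceed $t$. For $t\ge1$, we have $\bar\Phi_\varrho(t)\asymp t^{-2}e^{-t^2/(1+\varrho)}$ (Savage, 1962). Define $t(x)$ by $\bar\Phi(t(x))=x/n$. Uniformly for $x$ between a positive constant and $\log^2N$,
$$N^3\bar\Phi_\rho(t(x))\asymp x^{2-\theta}\bar D.\tag{13}$$

**Step 2: threshold graphs.** Let $H_t$ have an arc $i\to j$ when $\xi_{ij}>t$. Put $w_t(a)=\bar\Phi\{(t-a)/\sqrt{1-\rho}\}$. Given $U_j$, the in-degree and out-degree of $j$ are binomial. By Lemma A.2 and Bernstein's inequality, outside an event of negligible probability, every $j$ satisfies
$$\tfrac12Nw_t(A_j)-\log^2N\le d_j^{\rm in}\le2Nw_t(A_j)+\log^2N,\qquad d_j^{\rm out}\le2N\bar\Phi(t)+\log^2N.\tag{14}$$

For $A\sim\mathcal N(0,\rho)$ we have $Ew_t(A)^2=\bar\Phi_\rho(t)$. The Gaussian noise operator with correlation $\sqrt\rho$ is a contraction from $L^{1+(q-1)\rho}$ to $L^q$ (Nelson, 1973). Hence $Ew_t(A)^q\le\bar\Phi(t)^{q/\{1+(q-1)\rho\}}$. The coupling, (14) and Markov's inequality show that, for fixed $q\in[2,3]$, with probability tending to one,
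$$\sum_jd_j(H_{(1-\eta)L})^q\le N^{1+q}\,n^{-q/\{1+(q-1)\rho\}+O(\eta)}.\tag{15}$$

**Step 3: the $k$-NN of the $U_i$.** Call this graph $G'$, and write $i\to j$ if $j$ is among the $k$ nearest neighbors of $i$. Let $T_i^j$ be the $k$th largest of $\xi_{il}$, $l\ne i,j$. Then $i\to j$ implies $\xi_{ij}\ge T_i^j$. Conditioning on $U_i$ and applying Chernoff's bound gives, up to a negligible term,
$$P\{T_i^j\le t(x)\}\le e^{-x/16},\qquad4\le x\le\log^2N.\tag{16}$$
We may thus assume that every $T_i^j$ exceeds $t_0=t(\log^2N)\sim L$.

*Upper bound.* Condition on all vectors except $U_j$. Up to a negligible term, Lemma A.2 gives
$$P(i\to j,\ i'\to j)\le\{1+o(1)\}E\bar\Phi_\rho(T_i^j\wedge T_{i'}^j)\le3E\bar\Phi_\rho(T_i^j).$$
By (13) and (16), this is $O(\bar D/N^3)$. The out-degrees equal $k$, and $k^2N=o(\bar D)$. So $D(G')=O_P(\bar D)$.

*Lower bound.* Fix a small $x>0$, and put $t=t(x)$ and $M_x=N^3\bar\Phi_\rho(t)$. Values $A\approx yL$ contribute
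$$n^{-y^2/\rho-2(1-y)_+^2/(1-\rho)+o(1)}$$
to $Ew_t(A)^2$, and this exponent has its unique maximum at $y=\theta$. Truncating at $A\le(\theta+\eta)L$ therefore keeps a fraction $1-o(1)$ of the mean. The truncated variable is at most $\bar\Phi_\rho(t)n^{\theta^2/\rho+O(\eta)}$, which is $o\{N\bar\Phi_\rho(t)\}$ since $\theta^2/\rho=4\rho/(1+\rho)^2<1$. The coupling and Chebyshev's inequality give
$$\sum_jw_t(A_j)^2\ge\{1-o_P(1)\}N\bar\Phi_\rho(t).$$
By (14), with probability tending to one, $H_t$ has at least $M_x/10$ ordered pairs of distinct arcs with a common head.

Such a pair lies in $G'$ unless one of its two tails has at least $k$ further arcs leaving it in $H_t$. In the Gaussian model, each further arc is independent of the pair and has probability $x/n$. By Lemma A.2 and Markov's inequality, the expected number of pairs lost is at most $3xM_x$. Hence $D(G')\ge M_x/20$ with probability at least $1-60x-o(1)$. By (13), $D(G')\asymp_P\bar D$.

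*Largest degree.* Since $G'\subset H_{(1-\eta)L}$ and $N\ge n$, (15) gives
$$\max_jd_j(G')^2/\bar D\le n^{\,2/q-1+2/(1+\rho)-2/\{1+(q-1)\rho\}+O(\eta)}.$$
Without the $O(\eta)$ term, the exponent vanishes at $q=2$, where its derivative is $-\frac12+2\rho/(1+\rho)^2<0$. Taking $q$ slightly above $2$, and then $\eta$ small, gives $\max_jd_j(G')^2=o_P(\bar D)$.

**Step 4: the $k$-NN of the $X_i$.** Call this graph $G''$. By (12), an arc belongs to exactly one of the two directed graphs only if $|\xi_{ij}-T_i^j|\le2\delta_N$. Condition on all vectors except $U_j$, apply the coupling, and bound the normal densities using $T_i^j>t_0$. The expected number of such arcs is at most $\delta_NkNn^{o(1)}$. The expected number of pairs of them with a common head is at most $\delta_N^2\bar Dn^{o(1)}$. At most $2k$ of them share a tail. Therefore
$$|G''\triangle G'|=o_P(kN),\qquad D(G''\triangle G')=o_P(\bar D).\tag{17}$$

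The number of mutual pairs in $G''$ is $kN-|G''|$. Such a pair has $\xi_{ij},\xi_{ji}>t_0-2\delta_N$, and these variables have correlation $1-\rho$. So, with probability tending to one,
$$kN-|G''|\le N^2n^{-2/(2-\rho)+\eta}=o(kN).\tag{18}$$

**Step 5: the $k$-MST.** Here $k$ is fixed. Put
$$\beta_i=L+\min(A_i,\rho L),\qquad \Delta_{ij}=(\beta_i\wedge\beta_j-W_{ij})/L.$$

*Claim.* For small $\eta$, with probability tending to one, any two vertices are joined by a path whose inner vertices have $A\ge\rho L$ and whose edges have $\Delta\in[\eta,4\eta]$.

With probability tending to one, every $A_i\le(\sqrt\rho+\eta)L$. Condition on a regular pair $U_i,U_j$ satisfying this bound. From the other vertices form $\lceil\log^2N\rceil$ disjoint batches, each consisting of $\ell=\lceil1/\eta\rceil$ layers of a common size $N'=N^{1-o(1)}$. In one batch, let $\mathcal P$ count the paths $i,y_1,\dots,y_\ell,j$ that pass through the layers in order and satisfy:

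- $A_y/L\in[\rho,\rho+\eta]$ at each inner vertex;
- $1-\rho-B_{yy'}/L\in[3\eta,4\eta]$ on each inner edge;
- $1-\rho-(A_x/L-\rho)_+-B_{xy}/L\in[3\eta,4\eta]$ on the edge at each endpoint $x\in\{i,j\}$.

Every such path has the claimed properties. If $5\eta<1-\sqrt\rho$, the interval allowed for each $B$ has length $\eta L$ and lower endpoint in $[0,(1-\rho-4\eta)L]$. Its Gaussian probability $\varpi_e$ is thus at least $N^{-(1-\rho)+4\eta+o(1)}$. The expected number of admissible vertices in a layer is $\sigma=N^{1-\rho+o(1)}$, so $\sigma\varpi_e\ge N^{3\eta}$.

By Lemma A.2, pairs of paths that agree exactly in a set $\mathcal J$ of layers contribute to $E\mathcal P^2$ at most
$$\{1+o(1)\}(E\mathcal P)^2\Big/\Big(\sigma^{|\mathcal J|}\prod_{e\text{ shared}}\varpi_e\Big).$$
If $\mathcal J$ is nonempty and proper, at most $|\mathcal J|$ edges are shared, and the denominator diverges. If $\mathcal J$ contains every layer, the denominator is at least $N^{3\eta(\ell+1)}/\sigma\to\infty$. Hence $P(\mathcal P>0)\to1$ uniformly. The batches are conditionally independent, so they all fail with negligible probability. A union bound over $i,j$ proves the claim.

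Apply the claim with $\eta_l=5^l\eta_0$ for $l=1,\dots,k$, where $\eta_0$ is small. We show by induction that every edge of the $l$th forest has $\Delta<5\eta_l$. Suppose $\Delta_{ij}\ge5\eta_l$. The path supplied for $\eta_l$ avoids the earlier forests, whose edges have $\Delta<\eta_l$. Each of its edges has
$$W\ge\beta_i\wedge\beta_j-4\eta_lL\ge W_{ij}+\eta_lL,$$
and so is shorter than $\{i,j\}$ by (12). The cycle property excludes $\{i,j\}$ from the $l$th forest.

It follows that, for every small $\eta$, with probability tending to one,
$$G\subset H_{(1-\eta)L}\cup\Gamma,\qquad\Gamma=\{\{i,j\}:W_{ij}>(1+\rho-\eta)L\}.$$
The expected numbers of edges and of adjacent pairs of edges in $\Gamma$ are at most $N^{1-\rho+O(\eta)}$ and $N^{3-2(1+\rho)^2/(1+2\rho)+O(\eta)}$. So $D(\Gamma)=o_P(N)$, and (15) gives $D(G)\le\bar DN^{O(\eta)}$.

Each forest contains the shortest remaining edge at every vertex, so $G\supset G''$. Hence $D(G)=\bar DN^{o_P(1)}$. Also $|G|\le kN$, so (18) bounds $|G\setminus G''|$.

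Now let $\kappa>2$, that is, $\rho>1/5$. Let $d_j^*$ be the degrees of $G\setminus(G''\cup\Gamma)$. Hölder's inequality, (15) and (18) give, for $2<q\le3$,
$$\sum_j d_j^{*2}\le\Big(\sum_j d_j^*\Big)^{\frac{q-2}{q-1}}\Big(\sum_j d_j^{*q}\Big)^{\frac1{q-1}}\le N^{\Xi(q)+O(\eta)},$$
$$\Xi(q)=\frac1{q-1}\left\{(q-2)\Big(2-\frac2{2-\rho}\Big)+1+q-\frac q{1+(q-1)\rho}\right\}.$$
Here $\Xi(2)=3-2/(1+\rho)$ is the exponent of $\bar D$, and
$$\Xi'(2)=\frac{\rho(1-5\rho)}{(1+\rho)^2(2-\rho)}<0.$$
Thus $D(G\setminus G'')=o_P(\bar D)$.

**Step 6: the conditions.** In every case, $m/(kN)\to1$ in probability and $|G\triangle G'|=o_P(m)$. Except for the $k$-MST with $\kappa\le2$, we also have $D(G\triangle G')=o_P(\bar D)$. This gives $D\asymp_P\bar D$ and $\max d_i^2=o_P(D)$.

Both kinds of graph have an orientation with out-degrees at most $k$. If $\mathbf A$ is its adjacency matrix, the entries of $\mathbf A\mathbf A^T$ are at most $k$ and sum to at most $D$. So $\lambda_G^4\le16\|\mathbf A\|^4\le16kD=o_P(m^2)$, since $\theta<1$. This is (C1).

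The $\mu_i$ are i.i.d. and independent of $G'$. Given $G'$, averages of a bounded continuous function of the $\mu_i$ over vertices, oriented edges and wedges have variances
$$O(1/N),\qquad O\{D(G')/|G'|^2\},\qquad O\{\max_i d_i(G')^2/D(G')\},$$
all of which vanish. Their means have the required limits, because only $2|G'|=o_P(\bar D)$ wedges have $j=j'$. The edge averages transfer to $G$, which proves (C2).

When $D(G\triangle G')=o_P(\bar D)$, the Cauchy–Schwarz inequality shows that $o_P(\bar D)$ wedges of either graph use an edge of $G\triangle G'$. This gives the second alternative in (C3). In the remaining case $\theta\le1/3$, and the first alternative holds. ∎

### A.4. Proof of Theorem 3.3

By Proposition 3.2 and a subsequence argument, (2) holds conditionally on the covariates, in probability.

If $\kappa\le3$, then $D=o_P(m^{3/2})$, so $vD/m=o_P(1)\,v\sqrt m$. The normal probability in (2) then differs from $\Phi(z+av\sqrt{kN})$ by $o_P(1)$, uniformly in $v$. Taking expectations proves (i).

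If $\kappa>3$, then $\tau_+/\tau_-=\Lambda/\sqrt n\to\infty$. Since $v\asymp_P\tau^2$,
$$\frac{vD}m\asymp_P\frac{\tau^2}{\tau_-^2},\qquad v\sqrt m\asymp_P\frac{\tau^2}{\tau_-\tau_+},\qquad\frac{v\sqrt m}{\sqrt{vD/m}}\asymp_P\frac\tau{\tau_+}.$$
In the three ranges, the argument of $\Phi$ in (2) tends to $z$, $0$ and $+\infty$ respectively. This gives the three limits. When $\tau\gg\tau_-$, the denominator in (2) diverges, so $P(|Z_I|\le z)\to0$ for every fixed $z$. When $\tau\ll\tau_-$, $Z_I$ is asymptotically standard normal. ∎

### A.5. Proof of Theorem 3.4

Define $K_u$ as in Appendix A.2, now with $P(c=s)=\pi_s$. Any four labels are within $O(1/N)$ in total variation of independent labels. Together with (C2) and Chebyshev's inequality, this gives $R_i(j)+R_j(i)=K_u(Y_i,Y_j)+o_P(1)$ uniformly. It also bounds the variance of a bounded edge average by $O(D/m^2+1/N)=o(1)$. Therefore $\mathbf{var}(\mathcal V_I)=o(m^2)$, and
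$$\frac{\mathcal V_I-\mathbf E(\mathcal V_I)}{2m}\to\Theta(u):=\sum_{s,t}\pi_s^2\pi_tJ(u_t-u_s)$$
in probability. The power tends to one if $\Theta(u)<0$, and to zero if $\Theta(u)>0$.

In case (i), either the weights are symmetric in $s,t$ or $J$ is even. Then (1) gives $\Theta(u)<0$.

In case (ii), $\Theta$ is continuous, and Lemma 2.1 gives, as $u\to0$,
$$\Theta(u)=\Big\{\int(2F-1)f^2\Big\}\sum_s\pi_s\Big(\pi_s-\sum_t\pi_t^2\Big)u_s+o(|u|).$$
The linear form is nonzero, so $\Theta>0$ on a nonempty open set. ∎
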